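# SHARP SECOND AND THIRD ORDER COMPLEXITY EXPONENTS FOR QUASICONVEX–QUASICONCAVE SYMMETRIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many evaluations of order $p$ are needed to reduce the duality gap of a symmetric pair of programs to $\varepsilon$. The feasible sets are compact and convex. On a fixed neighbourhood of them, the kernel is quasiconvex–quasiconcave and has bounded derivatives up to order $p+1$. An evaluation is made at a feasible point and returns the derivatives up to order $p$, together with normals to the level sets. Only evaluations are counted, in the worst case over all feasible sets and dimensions. The number needed is $\varepsilon^{-\alpha+o(1)}$, where $\alpha=6/(10-\sqrt7)$ for $p=2$ and $\alpha=8/(17-\sqrt{17})$ for $p=3$. For $p\ge4$ we prove a lower exponent strictly above $2/(p+1)$ and an upper exponent below $3.17/(p+1)$.

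**Keywords:** Symmetric Duality, Higher Order Methods, Quasiconvexity, Fractional Programs, Oracle Complexity.

**MSC:** 90C26, 90C32, 90C47, 90C60.

## 1. INTRODUCTION

Two programs form a symmetric pair when each is the dual of the other. Dorn [8] found such pairs in quadratic programming, and Dantzig et al. [6] built one from a convex–concave kernel $f(x,y)$. Mond and Weir [17] allowed pseudoconvex–pseudoconcave kernels, and Chandra et al. [3] treated ratios. These kernels are all quasiconvex–quasiconcave, and by the theorem of Sion [22] this property gives equal primal and dual values on compact convex sets.

Mangasarian [16] introduced duals of second and higher order. Symmetric versions were given by Bector and Chandra [1] and by Gulati and Gupta [11]. Kaur and Sharma [13] studied multiobjective fractional versions over cones. Their motivation, shared by much of this literature, is that higher order terms sharpen the bounds on the optimal value. The duality theorems do not say by how much. Bounds built from Taylor approximations use the derivatives of $f$ at finitely many points. Following Nemirovski and Yudin [19], we therefore ask how many points any method needs to reach accuracy $\varepsilon$.

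Much is known for convex–concave kernels. Deterministic first order methods need order $\varepsilon^{-1}$ evaluations [20]. Monteiro and Svaiter [18] obtained the exponent $2/3$ with second derivatives, and Bullins and Lai [2] obtained $2/(p+1)$ at order $p$. Chen et al. [4, 5] lowered this to $4/(3p+1)$; see also [15]. These results rely on convexity. Already for a ratio of bilinear forms, monotonicity and even the weaker Minty condition can fail [7]. For quasiconvex minimization, Kiwiel [14] gives an $O(\varepsilon^{-2})$ subgradient bound. We know of no earlier dimension-free bounds of order $p\ge2$ for the duality gap of general quasiconvex–quasiconcave kernels.

In this paper we obtain such bounds for every $p\ge2$. We assume that the kernel is quasiconvex–quasiconcave with $p+1$ bounded derivatives near compact convex feasible sets, and that it is evaluated at feasible points. The exponents of $1/\varepsilon$, up to $o(1)$, are as follows.

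| Order | Lower bound | Upper bound |
|---|---|---|
| $p=2$ | $6/(10-\sqrt7)=0.8158\ldots$ | the same |
| $p=3$ | $8/(17-\sqrt{17})=0.6212\ldots$ | the same |
| $p\ge4$ | greater than $2/(p+1)$ | less than $3.17/(p+1)$ |

Thus second derivatives beat the first order rate without convexity, and the exponent tends to zero as the order and smoothness grow. At every order $p\ge2$, however, quasiconvex–quasiconcave kernels are strictly harder than convex–concave ones. Both bounds come from one question in the plane: how deep can a narrow valley of a smooth quasiconvex function be if it starts from a flat region?

The upper bounds count evaluations and do not bound running time. The lower bounds hold for randomized methods too. They use a polytope of exponentially large dimension and kernels with flat regions, so they are not asserted for Euclidean balls or for pseudoconvex kernels. The exact exponent for $p\ge4$ remains open.

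## 2. PRELIMINARIES AND DEFINITIONS

Fix an integer $p\ge2$. Norms are Euclidean, derivatives carry the operator norm, $B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. Constants $C$ and those in $O(\cdot)$ depend only on $p$ unless indicated.

**Definition 1.** *A function $g$ on a convex set is quasiconvex if its sublevel sets are convex. It is quasiconcave if $-g$ is quasiconvex.*

For differentiable quasiconvex $g$,
$$g(z)\le g(x)\ \Longrightarrow\ \nabla g(x)^T(z-x)\le0. \tag{1}$$

**Definition 2.** [10] *Let $g$ be continuous and quasiconvex on an open convex set. A unit vector $\xi$ is a normal of $g$ at $x$ if $g(z)<g(x)$ implies $\xi^T(z-x)<0$.*

A normal always exists, by separation. If $\nabla g(x)\neq0$, its direction is a normal, and at a minimizer every unit vector is one. Hence for pseudoconvex functions the gradient already supplies a normal.

**Lemma 3.** [22] *Let $X,Y$ be nonempty, compact and convex. Let $f$ be continuous on $X\times Y$, quasiconvex in $x$ and quasiconcave in $y$. Then $\min_X\max_Yf=\max_Y\min_Xf$.*

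**Lemma 4.** *Let $1\le r\le p+1$ and $|\psi^{(r)}|\le L$ on an interval $I$. Suppose $|\psi|\le A$ on a subinterval of length at least $|I|/4$. Then $|I|^k|\psi^{(k)}|\le C(A+L|I|^r)$ on $I$ for $0\le k<r$.*

*Proof.* Rescale $I$ to length one, subtract a Taylor polynomial of degree $r-1$, and use the equivalence of norms on polynomials of that degree. □

## 3. SYMMETRIC PROGRAMS AND HIGHER ORDER EVALUATIONS

Consider the following pair.

**Primal (SP)**
$$\text{Minimize }\ \varphi(x)=\max_{y\in Y}f(x,y)\quad\text{subject to }x\in X.$$

**Dual (SD)**
$$\text{Maximize }\ \psi(y)=\min_{x\in X}f(x,y)\quad\text{subject to }y\in Y.$$

We make three assumptions.

(1.) $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ are nonempty compact convex sets of diameter at most one. Their open unit neighbourhoods are $S_1$ and $S_2$.

(2.) $f\in C^{p+1}(S_1\times S_2)$, and $\|\nabla^kf\|\le1$ for $1\le k\le p+1$.

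(3.) On $S_1\times S_2$, the kernel $f$ is quasiconvex in $x$ and quasiconcave in $y$.

By Lemma 3 the programs have a common optimal value $f^*$. The *duality gap* of $(x,y)\in X\times Y$ is $\varphi(x)-\psi(y)$. If it is at most $\varepsilon$, then $|f(x,y)-f^*|\le\varepsilon$.

**Special Cases.**

1. If $f$ is pseudoconcave in $y$, then $y\in Y$ attains $\varphi(x)$ exactly when $\nabla_yf(x,y)$ lies in the normal cone of $Y$ at $y$. This condition and its counterpart for $\psi$ give the Mond–Weir form of the pair.
2. Assumption (3.) holds for a nonnegative convex–concave function divided by a positive concave–convex function, as in [3].
3. For several ratios $f_i/g_i$ with $g_i>0$, fix weights $\lambda_i>0$ and levels $l_i$. Suppose that $f=\sum\lambda_i(f_i-l_ig_i)/\sum\lambda_ig_i$ satisfies (2.) and (3.). Let $(\hat x,\hat y)$ have gap at most $\varepsilon$, and put $m_i=l_i+f(\hat x,\hat y)$. Then no $y\in Y$ makes every ratio at $(\hat x,y)$ exceed $m_i+\varepsilon$, and no $x\in X$ makes every ratio at $(x,\hat y)$ fall below $m_i-\varepsilon$. Indeed, $f$ is a weighted mean of the numbers $f_i/g_i-l_i$. The general $(\Phi,\rho)$-convex class of [13] is not covered.

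**Definition 5.** *An evaluation of order $p$ at $(x,y)\in X\times Y$ returns $f,\nabla f,\dots,\nabla^pf$ at that point, a normal of $f(\cdot,y)$ at $x$, and a normal of $-f(x,\cdot)$ at $y$. Let $N_p(\varepsilon)$ be the least $N$ with the following property. For all $X,Y$ as in (1.), some deterministic method finds a pair with gap at most $\varepsilon$ within $N$ evaluations, for every kernel satisfying (2.) and (3.) and every choice of normals.*

The method knows $X$ and $Y$, and computation between evaluations is free.

Let $\nu\in(0,1)$ be the positive root of
$$(p^2-1)\nu^2+2\nu=2. \tag{2}$$
With $q=\lfloor p/2\rfloor$, put
$$\kappa_p=(p-1)\nu=\frac{\sqrt{2p^2-1}-1}{p+1},\qquad
\bar\kappa_p=\begin{cases}\kappa_p,&p=2,3,\\[2pt] 2q\left(\dfrac{p-1}{p+1}\right)^q,&p\ge4.\end{cases}$$

## 4. DUALITY RESULTS

We begin with the planar estimate that determines the exponent.

**Lemma 6.** *For every $\eta>0$ there are $M\ge4$ and $C_\eta$ with the following property. Let $0<w\le1$, and let $F$ be a quasiconvex $C^{p+1}$ function on $[0,1]\times[-M,M]$ such that*

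(i) $|\partial_s^j\partial_t^{p+1-j}F|\le w^{-j}$ *for* $0\le j\le p+1$,

(ii) $F(s,t)\ge0$ *for* $|t|\ge1$,

(iii) $F(1,t)\le1$ *for* $|t|\le4$.

*Then $F(0,0)\ge-C_\eta w^{-\bar\kappa_p-\eta}$.*

*Proof.* We may assume $F(0,0)<0$. Quasiconvexity along segments from the origin gives
$$F(s,0)\le1\ \text{ for all }s,\qquad 0\le F\le1\ \text{ on }[\tfrac12,1]\times[1,2]. \tag{3}$$
Put $c_k(s)=\partial_t^kF(s,0)/k!$ for $k\le p$. Then $F$ differs from $\sum_{k\le p}c_k(s)t^k$ by at most $|t|^{p+1}$.

**Case 1: $p\in\{2,3\}$.** Fix a small $h>0$ and put $M=h^{-3}$. Write $c=c_2$, and set $c_3=0$ if $p=2$. Define
$$D(s)=2-\min_tF(s,t).$$
By (3), (ii) and Lemma 4, $D(1/2)\le C$. There is nothing to prove if $D(0)\le M^3$. Otherwise let $\bar s\in(0,1/2)$ be the first point with $D(\bar s)=M^3$.

*The sections are almost parabolas.* Let $s\le\bar s$. From $c_0\le1$ and (ii) at $t=\pm1,\pm M$ we obtain
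$$c_0\ge-1-c,\qquad |c_1+c_3|\le c+2,\qquad |c_1+c_3M^2|\le(c+2)M+M^3.$$
Hence $|c_3|\le C((c+2)/M+M)$. The minimum of $F(s,\cdot)$ is attained in $(-1,1)$, so $M^3\le D\le C(c+2+M)$. For small $h$ it follows that $c\ge M^2$ and
$$\partial_t^2F(s,t)=2c(s)\,(1+O(h^3))\qquad(|t|\le20). \tag{4}$$
The second differences at $0,\pm1,\pm2$ now give $F(s,\pm2)\ge c-1>2$.

For $\lambda\ge2$ and $s\in[0,1]$, let $W_\lambda(s)$ be the length of the interval $\{t:F(s,t)\le\lambda\}$. This interval contains $0$. By quasiconvexity, $W_\lambda$ is positive and concave on $[0,1]$. Consequently
$$\Big|\log\frac{W_\lambda(s')}{W_\lambda(s)}\Big|\le\Big|\log\frac{s'}s\Big|,\qquad W_\lambda(0)\le2W_\lambda(s)\qquad(0<s,s'\le\tfrac12). \tag{5}$$
For $s\le\bar s$ we have $W_2(s)\le4$, and (4) gives
$$W_\lambda(s)^2=\frac{4(\lambda-2+D(s))}{c(s)}\,(1+O(h^3))\quad\text{whenever }W_\lambda(s)\le16. \tag{6}$$

Put
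$$\theta=\frac{1-\nu}{2-\nu}<\frac12,\qquad \lambda(s)=2+\frac{\theta D(s)}{1-\theta},\qquad R=\frac Dc.$$
Convexity of the section on $[-20,20]$ gives $W_{\lambda(s)}(s)\le2W_2(s)\le8$. Let $s,s'\in(0,\bar s]$ with $|\log(s'/s)|\le h$. By (5) and (6),
$$\frac{W_{\lambda(s)}(s')^2}{W_{\lambda(s)}(s)^2}=\theta\,\frac{c(s)}{c(s')}+(1-\theta)\,\frac{R(s')}{R(s)}+O(h^3). \tag{7}$$
The left side is $1+O(h)$. So is $R(s')/R(s)$, by (5) and (6) with $\lambda=2$. Therefore
$$\frac{c(s')}{c(s)},\quad\frac{R(s')}{R(s)},\quad\frac{D(s')}{D(s)}\quad\text{are all }1+O(h). \tag{8}$$

*Smoothness stops the growth of $D$ near zero.* Let $S\in(0,\bar s]$ be maximal such that $c(s)\ge(s/w)^{p-1}$ on $[0,S]$. Iterating (8) gives $c\le Cc(S)$ on $[S/2,S]$. Since $|c^{(p-1)}|\le w^{1-p}$, Lemma 4 yields $c(0)\le Cc(S)$. Also $R(0)\le CR(S)$ by (5) and (6). Thus
$$D(0)\le CD(S). \tag{9}$$
If $S=\bar s$, this finishes the case. Otherwise $c(S)=(S/w)^{p-1}$, and in particular $S\ge w$.

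*Concavity limits the growth of $D$ on $[S,\bar s]$.* Put $s_i=Se^{ih}$, and let $J$ be the last index with $s_J\le\bar s$. Then $Jh\le\log(1/w)$. Choose a supergradient of $W_{\lambda(s_i)}$ at $s_i$, and write it as $\omega_iW_{\lambda(s_i)}(s_i)/s_i$. Positivity and concavity on $[0,1]$ give $|\omega_i|\le1$.

For a fixed $i<J$, define $\beta,\zeta$ by
$$c(s_i)/c(s_{i+1})=e^{2\beta h},\qquad R(s_{i+1})/R(s_i)=e^{2\zeta h}.$$
Both are $O(1)$ by (8). Let $\Gamma(t)=(\theta e^{2\beta t}+(1-\theta)e^{2\zeta t})^{1/2}$. The supergradient inequalities at $s_i$ and $s_{i+1}$, together with (7), give
$$\Gamma(h)\le1+\omega_i(e^h-1)+O(h^3),\qquad \Gamma(-h)\le1+\omega_{i+1}(e^{-h}-1)+O(h^3).$$
Write $\mu=\theta\beta+(1-\theta)\zeta$ and $\Delta=\beta-\zeta$. Then $\Gamma'(0)=\mu$ and $\Gamma''(0)=\mu^2+2\theta(1-\theta)\Delta^2$. Expanding in $h$, we obtain
$$\omega_{i+1}-\omega_i\le hQ+O(h^2),\qquad Q=\mu-\mu^2-2\theta(1-\theta)\Delta^2. \tag{10}$$

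We claim that
$$2\Delta-\nu(2\beta+p-1)+2p\nu Q\le0. \tag{11}$$
Since $\beta=\mu+(1-\theta)\Delta$, the left side equals
$$\big[4\theta\Delta-4p\nu\theta(1-\theta)\Delta^2\big]+\big[2(p-1)\nu\mu-2p\nu\mu^2\big]-(p-1)\nu.$$
Maximizing each bracket bounds it by
$$\frac{1-\nu}{p\nu}+\frac{(p-1)^2\nu}{2p}-(p-1)\nu=\frac{2-2\nu-(p^2-1)\nu^2}{2p\nu},$$
which is zero by (2).

Now $2\Delta h=\log(D(s_i)/D(s_{i+1}))$. Multiply (11) by $h$, use (10), and sum over $i$. This gives
$$\log\frac{D(S)}{D(s_J)}\le\nu\log\frac{c(S)}{c(s_J)}+(p-1)\nu\log\frac{s_J}S+C+Ch\log\frac1w.$$
Here $D(s_J)\le CM^3$, $c(s_J)\ge1$, $s_J\le1$ and $c(S)S^{1-p}=w^{1-p}$. With (9) we conclude that $D(0)\le CM^3w^{-\kappa_p-Ch}$. It remains to choose $h$ with $Ch\le\eta$.

**Case 2: $p\ge4$.** Put $\Phi(s)=1+\max\{F(\sigma,t):s\le\sigma\le1,\ 1\le t\le2\}$. By (3), $\Phi(1/2)\le2$. By (ii) and Lemma 4, $|c_j(s)|\le C\Phi(s)$ for all $j$.

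For $k=2q,2q-2,\dots,2$, define
$$u_k=\frac{2q}{p+1}\Big(\frac{p-1}{p+1}\Big)^{q-k/2},\qquad s_k=\tfrac12w^{1-u_k},\qquad A_k=w^{-(p+1-k)u_k}.$$
Set also $s_{2q+2}=1/2$ and $A_{2q+2}=1$. Substitution gives
$$A_{k+2}(s_{k+2}/s_k)^k=A_k=(2s_k/w)^{p+1-k}. \tag{12}$$

We show by descending induction that $C_MA_kw^{-C/\log M}$ bounds $\Phi(s_k)$, and also bounds $|c_j|$ on $[0,1]$ for every even $j$ with $k\le j\le p$. This is clear for $k=2q+2$. Suppose it holds for $k+2$, with bound $A\ge1$. For $1\le t\le2$ and $1\le r\le M/2$, quasiconvexity and (ii) give
$$F(s/r,t)\le F(s,rt)\le F(s,rt)+F(s,-rt)\le CM^k\Phi(s)+CAM^{p+1},$$
because the odd Taylor terms cancel. Hence $\Phi(2s/M)\le CM^k\Phi(s)+CAM^{p+1}$. Iteration from $s_{k+2}$ yields
$$\Phi(s_k)\le C_MA\,(s_{k+2}/s_k)^{k+C/\log M}.$$
Lemma 4 on $[0,2s_k]$, and the bound $|c_k|\le C\Phi(s_k)$ on $[s_k,1]$, give
$$|c_k|\le C\big(\Phi(s_k)+(s_k/w)^{p+1-k}\big)\quad\text{on }[0,1].$$
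By (12) the induction is complete. Finally,
$$0\le F(0,1)+F(0,-1)\le2F(0,0)+C_MA_2w^{-C/\log M},$$
and $A_2=w^{-\bar\kappa_p}$. Choose $M$ with $C/\log M\le\eta$. □

Next we separate a whole ball from all points where the function is substantially lower. Put $\gamma=p+1-\bar\kappa_p$, fix $0<\eta<\gamma/2$, and write
$$\rho(\delta)=\delta^{1/(\gamma-2\eta)}.$$

**Lemma 7.** *Let $\delta>0$ be sufficiently small in terms of $p$ and $\eta$. Let $g=f(\cdot,y)$ with $y\in Y$. For $x\in X$ and $0<r\le\rho(\delta)$, put*
$$Z=X\cap B(x,r),\qquad g_*=\min_Zg,\qquad E=\{z\in X:g(z)\le g_*-\delta\}.$$
*With $O(\log(1/\delta))$ evaluations at points of $Z\times\{y\}$, one can find a closed convex subset of $X$ that contains $E$ and is disjoint from $Z$.*

*Proof.* Let $\Pi$ be the Taylor polynomial of $g$ of degree $p$ at $x$, and put $\tau=r^{p+1}$. On $Z$ we have $|g-\Pi|\le\tau$ and $\|\nabla g-\nabla\Pi\|\le r^p$. Set $K=6\log(1+4/\delta)$ and
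$$\Lambda=\operatorname{conv}\{u\in Z:\Pi(u)\le\min_Z\Pi+K\tau\}.$$
By quasiconvexity,
$$g_*\le g\le g_*+(K+2)\tau\quad\text{on }\Lambda. \tag{13}$$
We first construct an affine function $\ell$ such that
$$\ell\le0\text{ on }E,\qquad \ell\ge\delta/2\text{ on }\Lambda,\qquad \ell\le2\text{ on }Z. \tag{14}$$

The construction uses linear minimization steps of the kind introduced by Frank and Wolfe [9]. Choose $u_1\in\Lambda$ and put $n=\lceil\log_2(16/\delta)\rceil$. For $i=1,\dots,n$, obtain a normal $\xi_i$ at $u_i$, and let $u_{i+1}$ minimize $\xi_i^Tu$ over $\Lambda$.

Let $b_i=\max_{d\in\Lambda-\Lambda}\xi_i^Td\le1$. Since $g$ is 1-Lipschitz, $g(z+t\xi_i)<g_*$ for $z\in E$ and $0\le t<\delta$. Hence
$$\xi_i^T(u_i-z)\ge\delta\qquad(z\in E). \tag{15}$$
If some $b_i=0$, then $\ell(u)=\xi_i^T(u-u_i)+\delta/2$ satisfies (14). Otherwise put $\hat\xi_i=\xi_i/b_i$ and, for a fixed $z\in E$,
$$a_i=\hat\xi_i^T(u_i-u_{i+1})\in[0,1],\qquad m_i=\hat\xi_i^T(u_i-z)\ge\delta.$$

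CLAIM: $\max\{m_i,m_{i+1}\}\ge8a_{i+1}$ for $1\le i<n$.

Suppose this fails for some $i$. Choose $d'\in\Lambda-\Lambda$ with $\hat\xi_i^Td'=-1$, and put
$$d=16(u_{i+1}-u_{i+2})+8a_{i+1}d'\in24(\Lambda-\Lambda).$$
Then $\|d\|\le48r$, $\hat\xi_i^Td\le-8a_{i+1}$ and $\hat\xi_{i+1}^Td\ge8a_{i+1}$.

Consider $P(s,t)=z+s(u_i-z)+td$ on the rectangle of Lemma 6. Its image lies in $S_1$ when $\delta$ is small. For $t\le-1$,
$$\hat\xi_i^T(P-u_i)\ge-(1-s)m_i+8a_{i+1}\ge0.$$
For $t\ge1$, since $\hat\xi_{i+1}^T(u_i-u_{i+1})\ge-a_{i+1}$,
$$\hat\xi_{i+1}^T(P-u_{i+1})\ge-(1-s)m_{i+1}-sa_{i+1}+8a_{i+1}\ge0.$$
By Definition 2, $g(P)\ge g_*$ whenever $|t|\ge1$.

Write $d=24(v-v')$ with $v,v'\in\Lambda$. By (13), the polynomial
$$(\alpha,\beta)\mapsto\Pi\big(u_i+\alpha(v-u_i)+\beta(v'-u_i)\big)-g_*$$
is bounded in absolute value by $(K+3)\tau$ on the standard triangle. Equivalence of norms and Taylor's formula give $g(u_i+td)-g_*\le CK\tau$ for $|t|\le4$.

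Therefore $F=(g\circ P-g_*)/(CK\tau)$ satisfies the hypotheses of Lemma 6 with $w=r$, if $C$ is large. That lemma gives
$$\delta\le g_*-g(z)\le CC_\eta Kr^{\gamma-\eta}\le CC_\eta K\rho(\delta)^\eta\,\delta.$$
This is false for small $\delta$, and the claim follows.

Put $\Sigma=\sum_{i=1}^n2^im_i\ge16$. The claim gives $\sum_{i\ge2}2^ia_i\le3\Sigma/8$, and also $2a_1\le\Sigma/8$. Thus $\sum2^ia_i\le\Sigma/2$. Take weights $\lambda_i$ proportional to $2^i/b_i$ with sum one, and define
$$\ell(u)=\sum_{i=1}^n\lambda_i\xi_i^T(u-u_{i+1})+\delta/2.$$
This function does not depend on $z$. By the last estimate and (15),
$$\ell(z)\le-\tfrac12\sum\lambda_i\xi_i^T(u_i-z)+\delta/2\le0.$$
The other two parts of (14) are immediate.

Finally, let $\bar u$ minimize $\Pi(u)+6\tau\log(\delta/2+\ell(u)_+)$ over $Z$. Comparison with a minimizer of $\Pi$ shows that $\bar u\in\Lambda$, so $\ell(\bar u)\ge\delta/2$. For $u\in Z$ with $\ell(u)\le0$, first order optimality gives
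$$\nabla\Pi(\bar u)^T(u-\bar u)\ge6\tau\,\frac{\ell(\bar u)-\ell(u)}{\delta/2+\ell(\bar u)}\ge3\tau.$$
Hence $\nabla g(\bar u)^T(u-\bar u)\ge\tau>0$. Evaluate at $\bar u$ and return the set
$$\{u\in X:\ \ell(u)\le0,\ \nabla g(\bar u)^T(u-\bar u)\le0\}.$$
It is disjoint from $Z$, and it contains $E$ by (14) and (1). □

**Theorem 8 (Upper Bound).** *For every $p\ge2$, under assumptions (1.)–(3.),*
$$N_p(\varepsilon)\le\varepsilon^{-2/(p+1-\bar\kappa_p)-o(1)}\qquad(\varepsilon\to0).$$

*Proof.* Let $\delta$ be small and $\rho=\rho(\delta)$. Since $\gamma<p+1$, we may assume $(2\rho)^{p+1}\le\delta$.

*A test.* Given $c\in X$, $0<R\le4$ and a level $l$, we show that $O(\rho^{-2}\log(1/\delta))$ evaluations yield one of the following:

(A) the correct assertion that $\varphi\le l+4\delta$ at some point of $X\cap B(c,R)$;

(B) a closed convex set $X'\subset X$, possibly empty, that contains $\{x\in X:\varphi(x)\le l-2\delta\}$ and satisfies $\operatorname{dist}(c,X')\ge R/2$.

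The test switches between two kinds of step according to a level, as in Polyak [21], and projects a fixed point onto shrinking sets, as in Haugazeau [12].

Fix $y_0\in Y$, put $r=\min\{\rho,R/2\}$, and start with $X'=X$ and $Y'=Y$. Continue while $\operatorname{dist}(c,X')<R/2$ and $Y'\ne\emptyset$. Let $x$ and $y$ be the projections of $c$ and $y_0$ onto $X'$ and $Y'$. Put
$$Z=X\cap B(x,r),\qquad W=Y\cap B(y,\rho).$$
Evaluate at $(x,y)$. The Taylor polynomial $\Pi$ differs from $f$ by at most $\delta$ on $Z\times W$. There are two cases.

- If $\max_W\min_Z\Pi\ge l$, take a maximizing $\bar y$. Then $f(\cdot,\bar y)\ge l-\delta$ on $Z$. Intersect $X'$ with the set given by Lemma 7 for $f(\cdot,\bar y)$. This removes $Z$ and keeps every point with $\varphi\le l-2\delta$.
- Otherwise take $\bar x\in Z$ minimizing $\max_W\Pi$. Lemma 3 for $f$ on $Z\times W$ gives $\min_Z\max_W\Pi<l+2\delta$, so $f(\bar x,\cdot)<l+3\delta$ on $W$. Apply Lemma 7 to $-f(\bar x,\cdot)$, with the roles of the variables exchanged, and intersect $Y'$ with the result. This removes $W$. Every removed point $y'$ satisfies $f(\bar x,y')<l+4\delta$.

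By the projection inequality, each step raises $\operatorname{dist}(c,X')^2$ by at least $r^2$, or raises $\operatorname{dist}(y_0,Y')^2$ by at least $\rho^2$. So there are $O(\rho^{-2})$ steps.

If the test ends with $\operatorname{dist}(c,X')\ge R/2$, we have (B). Otherwise $Y'=\emptyset$. Every $\bar x$ lies in $X\cap B(c,R)$, so
$$\max_Y\ \min_{X\cap B(c,R)}f\le l+4\delta.$$
Lemma 3 turns this into (A).

*Finding the value.* With $R=4$, outcome (A) gives $f^*\le l+4\delta$. Outcome (B) forces $X'=\emptyset$, and so gives $f^*>l-2\delta$. Any value of $f$ on $X\times Y$ is within $2$ of $f^*$. Bisection therefore finds $l_0\in[f^*,f^*+7\delta]$ with $O(\log(1/\delta))$ tests.

*Finding a solution.* Put $R_j=(15/16)^{j/2}$ and $l_j=l_0+6j\delta$. We construct $c_j\in X$ such that $X\cap B(c_j,R_j)$ contains a point $x_j$ with $\varphi(x_j)\le l_j$. Any $c_0\in X$ will do.

Run the test with $(c_j,\ R_j/2,\ l_j+2\delta)$. In case (A), take $c_{j+1}=c_j$. In case (B) we have $x_j\in X'$, and we let $c_{j+1}$ be the projection of $c_j$ onto $X'$. Then
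$$\|x_j-c_{j+1}\|^2\le R_j^2-R_j^2/16=R_{j+1}^2.$$

Choose $J=O(\log(1/\varepsilon))$ with $R_J\le\varepsilon/4$, and take $\delta=\varepsilon/(24J+28)$. Since $\varphi$ is 1-Lipschitz,
$$\varphi(c_J)\le l_J+R_J\le f^*+\varepsilon/2.$$
The same procedure for (SD) gives a point with $\psi\ge f^*-\varepsilon/2$. In all we use
$$O\big(\delta^{-2/(\gamma-2\eta)}\log^2(1/\varepsilon)\big)$$
evaluations, and $\eta$ is arbitrarily small. □

## 5. CONVERSE RESULTS

The next function is built from the power laws that give equality in (11).

**Lemma 9.** *There is $C_0\ge1$, depending only on $p$, with the following property. For all sufficiently small $w>0$ and every $n$, there are $S>0$ and a quasiconvex $C^{p+1}$ function $G$ on $\mathbb R\times\mathbb R^n$ such that*

(i) $\|\nabla^kG\|\le C_0$ *for* $1\le k\le p+1$,

(ii) $G(s,z)=0$ *if* $s\ge1$ *and* $\|z\|^2\le w^2s$,

(iii) $G(s,z)<0$ *implies* $\|z\|<C_0w$,

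(iv) $G(S,0)\le-w^{p+1-\kappa_p}$.

*Proof.* Put $\sigma_1=(1-\nu)/(p\nu)$ and $\sigma_2=1/(p\nu)$. By (2), $\sigma_1^2+\sigma_2^2=1$. Define
$$a=\sigma_1+\sigma_2,\qquad b=1+\sigma_1,\qquad S=w^{(p-1)/(b+p-1)}.$$
Then $0<a<b$. Equation (2) also gives $a/(b+p-1)=\nu$, so $S^{-a}=w^{-\kappa_p}$. Both $S$ and $w/S$ tend to zero with $w$. For $s>0$ put
$$U=\frac{\|z\|^2}{w^2s^b},\qquad V=s^{-a}.$$

*A convexity criterion.* If $k$ is a finite concave function on $(0,\infty)$, then
$$\{(s,z):s>0,\ U\le k(V)\}\ \text{ is convex}. \tag{16}$$
It suffices to check this for affine $k(V)=\lambda+\mu V$. The inequality then reads $\|z\|^2\le w^2P(s)$, where $P=P_1+P_2$, $P_1=\lambda s^b$ and $P_2=\mu s^{b-a}$. Using $\sigma_1^2+\sigma_2^2=1$, one finds
$$s^2(P'^2-2PP'')=(\sigma_2P_1-\sigma_1P_2)^2\ge0.$$
So $\sqrt P$ is concave on the interval where $P\ge0$, which proves (16).

*Inserting a flat region.* Fix an odd integer $m\ge p+2$. Choose a smooth $\chi$ with $\chi(t)=t^m$ near $0$, $\chi(t)=t$ for $|t|\ge1$, and $\chi'(t)>0$ for $t\ne0$. Choose $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3]$, is smooth and positive on $(3,\infty)$, equals $(V-3)^{2m-2}$ just to the right of $3$, and equals $1$ on $[4,\infty)$. Let
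$$H(t,V)=(1-\omega(V))\chi(t)+\omega(V)t.$$
This function increases strictly in $t$ and has the sign of $t$. Define $h_\lambda(V)$ by $H(h_\lambda(V),V)=\lambda$. Each $h_\lambda$ is $C^2$ and is constant on either side of $[3,4]$. It is constant everywhere if $\lambda=0$ or $|\lambda|\ge1$.

The second derivatives $h_\lambda''$ are bounded uniformly in $\lambda$. Indeed, for $\lambda\ne0$,
$$h'=-H_V/H_t,\qquad h''=-(H_{VV}+2H_{tV}h'+H_{tt}h'^2)/H_t.$$
On $[-1,1]\times[3,4]$, the derivative $H_t$ vanishes only at $(0,3)$. Near that point put $r=\max\{|t|^{1/2},V-3\}$. Then
$$H_t\ge r^{2m-2}/C,\qquad |\partial_t^i\partial_V^jH|\le Cr^{2m-2i-j}\quad(i+j\le2).$$
Thus $h'=O(r)$ and $h''=O(1)$ there. Compactness gives the bound elsewhere.

We can therefore fix $C_1>0$ so that, with $q_1(V)=C_1(5-V)_+^m$, every $h_\lambda-q_1$ is concave. Put $C_2=q_1(0)+1$ and
$$q_2(V)=(C_2+1)(2-V)_+^m,\qquad q_3(V)=C_3(S/w)^{p+1}(S^aV-1)_+^m,$$
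where the constant $C_3$ is chosen below. For small $w$, $q_3$ vanishes on $V\le5$. Define
$$\ell=U-V-C_2+q_1+q_3,\qquad \Psi=\max\{H(\ell,V),0\}+\min\{H(\ell+q_2,V),0\}.$$
For $V>2$ we have $\Psi=H(\ell,V)$. For $V<3$ we have $H=\chi$, whose positive and negative parts are $C^{m-1}$. Hence $\Psi$ is $C^{p+1}$.

At most one of the two terms of $\Psi$ is nonzero. The set $\{\Psi\le\lambda\}$ is therefore $\{\ell\le h_\lambda(V)\}$ for $\lambda\ge0$, and $\{\ell+q_2\le h_\lambda(V)\}$ for $\lambda<0$. By (16), $\Psi$ is quasiconvex in $(s,z)$.

It has three further properties.

- If $V\le1$, then $\ell+q_2\ge0$, so $\Psi\ge0$. If also $U\le1$, then $\ell\le0$, so $\Psi=0$.
- If $\Psi<0$, then $s<1$ and $U<V+C_2$. Hence $\|z\|^2<(1+C_2)w^2$.
- $\Psi(S,0)=-S^{-a}-C_2\le-w^{-\kappa_p}$.

*Truncation and derivative bounds.* Choose a smooth nondecreasing $\vartheta$ that is the identity on $(-\infty,1]$ and is constant on $[2,\infty)$. For $s>0$ put
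$$G=S^{p+1}\vartheta\big((w/S)^{p+1}\Psi\big).$$
In the variables $(s',z')=(s,z)/S$, the identity $(w/S)^{p-1}=S^b$ gives
$$\Big(\frac wS\Big)^{p+1}\ell=\frac{\|z'\|^2}{s'^{\,b}}-\Big(\frac wS\Big)^2S^{b-a}s'^{\,-a}+C_3(s'^{\,-a}-1)_+^m+\Big(\frac wS\Big)^{p+1}(q_1-C_2). \tag{17}$$
Fix $C_3$ so large that (17) exceeds $2$ for $s'\le1/2$. Then $G$ equals its maximum value for $0<s\le S/2$. Extend it by this value to $s\le0$. The result is $C^{p+1}$ and quasiconvex, and the three properties above give (ii)–(iv).

Where (17) is at most $2$, we have $s'>1/2$ and $\|z'\|^2\le Cs'^{\,b}$. There the derivatives of (17) in $(s',z')$, of orders $1$ to $p+1$, are bounded independently of $w$ and $n$. So, off the support of $\Psi-\ell$, we have $\|\nabla^kG\|\le CS^{p+1-k}$.

The difference $\Psi-\ell$ is a fixed function of $(U,V)$ that vanishes unless $V\le4$ and $U\le C_2+5$. On that region $\Psi=O(1)$, so $G=w^{p+1}\ell+w^{p+1}(\Psi-\ell)$ near it. The first term is covered by (17). There $s\ge4^{-1/a}$, and the $k$th derivatives of $U$ and $V$ in $(s,z)$ are $O(w^{-k})$. So the $k$th derivative of the second term is $O(w^{p+1-k})$. This proves (i). □

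**Theorem 10 (Lower Bound).** *Let $p\ge2$. For every sufficiently large $N$ there is a polytope $X$ of diameter at most one with the following property. For any $Y$ as in (1.) and any method, deterministic or randomized, that makes at most $N$ evaluations in $X\times Y$, there are a kernel satisfying (2.) and (3.) and a choice of normals for which the returned pair has gap at least*
$$N^{-(p+1-\kappa_p)/2}(\log N)^{-C}$$
*with probability at least $3/4$. The kernel can be taken independent of $y$ and quasiconvex on the whole space.*

*Proof.* Choose $T=2^k$ with $8(N+1)\le T<16(N+1)$, and take a complete binary tree of depth $T$. Use orthonormal vectors $e_v$, one for each node other than the root, and $e'_\lambda$, one for each leaf. Let $X$ be the convex hull of the points
$$x_\lambda=\frac12\Big(e'_\lambda+T^{-1/2}\sum_{v\text{ on the path to }\lambda}e_v\Big).$$
Its diameter is at most one. Put $\pi_x(v)=2\sqrt T\,e_v^Tx$. A point $x\in X$ is a probability distribution on the leaves, and $\pi_x(v)$ is the mass of the leaves under $v$.

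Fix a leaf $\lambda$, with path $v_1,\dots,v_T$. Define the affine map $u(x)=(1-\pi_x(v_t))_{t\le T}$. At each vertex of $X$, this is a nondecreasing vector of zeros and ones.

We use the classical dyadic decomposition. Expand $u\in\mathbb R^T$ in the Haar basis with entries $0,\pm1$, including the constant vector, and let $\hat u$ be the vector of coefficients. Then
$$\|\hat u\|\le\|u\|,\qquad \max_t|u_t|\le\sqrt{k+1}\,\|\hat u\|. \tag{18}$$
A nondecreasing vector of zeros and ones has at most $k+1$ nonzero coefficients, each of absolute value at most one. By convexity, $\|\hat u(x)\|\le\sqrt{k+1}$ on $X$.

Put
$$w=\frac1{4C_0\sqrt{T(k+1)}},\qquad L=4C_0^2(k+1)^2,$$
and take $G$ and $S$ from Lemma 9. Define
$$z(x)=\frac{\hat u(x)}{2\sqrt T},\qquad s(x)=S+2L\big(1-2(e'_\lambda)^Tx\big),\qquad g_\lambda(x)=\frac{G(s(x),z(x))}{C_0(5L)^{p+1}}.$$
The map $x\mapsto(s,z)$ is affine and $5L$-Lipschitz. Hence $f(x,y)=g_\lambda(x)$ satisfies (2.) and (3.). Moreover $(s,z)=(S,0)$ at $x_\lambda$, so
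$$g_\lambda(x_\lambda)\le-N^{-(p+1-\kappa_p)/2}(\log N)^{-C}. \tag{19}$$

Let $x\in X$ have $\pi_x(\lambda)\le1/2$. Then $s(x)>L$ and $\|z(x)\|^2\le Lw^2$. By Lemma 9(ii), $g_\lambda$ vanishes on a neighbourhood of $x$.

On the other hand, let $x'$ be any point of the space with $g_\lambda(x')<0$. Lemma 9(iii) and (18) give $\pi_{x'}(v_t)>1/2$ for every $t$. Consequently $-e_{v_t}$ is a normal at $x$ whenever $\pi_x(v_t)\le1/2$. Let the evaluation at $x$ return this normal for the least such $t$, and a fixed unit vector for the variable $y$. At the other points of $X$ it may return any normal.

Now choose $\lambda$ uniformly at random, and regard the output of the method as one more query. Call a node *heavy* for a query $x$ if $\pi_x(v)>1/2$. The heavy nodes form a single path from the root. Unless $\lambda$ itself is heavy, the reply reveals only the first node on the path to $\lambda$ that is not heavy.

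Given such replies, $\lambda$ is uniform among the leaves under the deepest node revealed so far. The next heavy path agrees with the path to $\lambda$ for at least $j$ further levels with probability at most $2^{-j}$. So each query increases the revealed depth by at most $2$ in expectation. When $\lambda$ is heavy, we count the revealed depth as $T$ and stop.

By Markov's inequality, depth $T$ is reached with probability at most $2(N+1)/T\le1/4$. In all other cases the output $\hat x$ has $g_\lambda(\hat x)=0$, and (19) bounds its gap from below. Averaging over $\lambda$ gives a fixed leaf for which this happens with probability at least $3/4$. □

**Corollary 11.** *Under assumptions (1.)–(3.), with evaluations as in Definition 5, as $\varepsilon\to0$,*
$$N_2(\varepsilon)=\varepsilon^{-6/(10-\sqrt7)+o(1)},\qquad N_3(\varepsilon)=\varepsilon^{-8/(17-\sqrt{17})+o(1)}.$$
*For every $p\ge4$,*
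$$\frac2{p+1}<\frac2{p+1-\kappa_p}\le\liminf_{\varepsilon\to0}\frac{\log N_p(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log N_p(\varepsilon)}{\log(1/\varepsilon)}\le\frac{2e}{(e-1)(p+1)}.$$

*Proof.* Combine Theorems 8 and 10. We have $3-\kappa_2=(10-\sqrt7)/3$ and $4-\kappa_3=(17-\sqrt{17})/4$. For $p\ge4$, we have $\bar\kappa_p\le2q\,e^{-2q/(p+1)}\le(p+1)/e$. □
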